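# The Privacy Cost of Dropout in Stochastic Gradient Descent: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation makes stochastic gradient descent (SGD) private by adding noise to the final model. Watson, Rozemberczki and Sarkar proposed to reduce this noise with *s-dropout*, which passes each gradient through a random map that shrinks its norm. We determine the order of the Laplace noise required by every such map that is scale invariant, treats coordinates alike and satisfies mild descent conditions.

For linear prediction with smooth convex losses in dimension at least three, exactly three cases occur. Measured in gradient steps, the noise scale needed after $N$ iterations is $\Theta(1)$ if the map always preserves the direction of the gradient, $\Theta(\sqrt{N/\log N})$ if it preserves the direction only on average, and $\Theta(N)$ otherwise. Ordinary gradient dropout belongs to the second case. Every s-dropout in this class that works by dropping coordinates belongs to the third, where it needs as much noise as if no stability were known.

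## 1 Introduction

A trained model can reveal the records used to train it. Differential privacy [7] limits this leakage, and the simplest way to obtain it is to add noise to the output of an unmodified learning algorithm. The noise must hide the effect of one record, so stable algorithms need less of it.

SGD on smooth convex losses is very stable [10]. With step size $\eta$ and gradients bounded by $G$, replacing a record moves the result of one pass by at most $2\eta G$, however long the pass is. Wu et al. [20] calibrate noise to this bound.

Watson, Rozemberczki and Sarkar [19] ask which modifications of SGD improve on it. They note that the known stability bound for dropout holds only on average, whereas their privacy analysis needs a worst-case bound. They therefore define an s-dropout operator as a random map $D$ with $\|D(g)\|\le s\|g\|$ always, and argue that applying it to gradients improves stability by a factor of $s$. Their argument bounds the length of each update. It does not address whether later updates enlarge a difference that is already present.

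In this paper we show that the order of the noise is decided by what the operator does to the *direction* of the gradient. The improvement claimed in [19] holds when $D$ merely rescales the gradient. Every other operator in a broad class has worst-case stability of the largest possible order. For these operators we find the exact order of the Laplace noise needed, allowing the operator's own randomness to contribute to privacy. Table 1 lists the consequences for dropout, sparsification and quantization.

## 2 Preliminaries

A record is a pair $(x,h)$. The feature $x\in\mathbb R^d$ has Euclidean norm at most 1, and $h:\mathbb R\to\mathbb R$ is the cost of a prediction under the record's label. We allow every convex $h$ whose derivative is bounded in absolute value by $G$ and is $L$-Lipschitz. The loss of a model $w$ is $h(\langle x,w\rangle)$. A database is a sequence of $n$ records, and two databases are neighbours if they differ in one position.

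**Definition 1 (Differential Privacy [7]).** A mechanism $M$ is $(\epsilon,\delta)$-private if $\Pr[M(S')\in E]\le e^\epsilon\Pr[M(S)\in E]+\delta$ for all neighbours $S,S'$ and all events $E$.

**Definition 2 (Worst-Case Uniform Stability [6, 19]).** A randomized algorithm is $\beta$-stable if its runs on any two neighbours can be coupled so that, almost surely, their losses on every record differ by at most $\beta$.

For a random map $D:\mathbb R^d\to\mathbb R^d$, write $m(g)=\mathbb E D(g)$.

**Definition 3 (Admissible Operator).** $D$ is admissible if:

- **(A1)** $\|D(g)\|\le\|g\|$ and $\langle D(g),g\rangle\ge0$ almost surely, and $\mathbb E\|D(g)-g\|^2\le\|g\|^2$.
- **(A2)** $D(t\sigma g)$ has the law of $t\sigma D(g)$ for every $t>0$ and every signed permutation $\sigma$ of the coordinates.
- **(A3)** $\langle m(g),g\rangle$ is positive and continuous on some dense open set $\mathcal O$.

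Every operator that only sets coordinates to zero satisfies (A1). The choice of coordinates may depend on $g$, even discontinuously.

> **Algorithm 1: SGD with operator $D$ and output perturbation**
>
> 1. Input: records $(x_t,h_t)_{t\le n}$, step size $\eta$, regularization $\lambda\ge0$ and noise scale $b$. Set $w_0=0$ and $\gamma=1/(1+\eta\lambda)$.
> 2. For $t=1,\dots,n$, set $w_t=\gamma\big(w_{t-1}-\eta D(h_t'(\langle x_t,w_{t-1}\rangle)x_t)\big)$, using fresh secret randomness.
> 3. Return $w_n+Z$, where $Z$ has density proportional to $e^{-\|z\|/b}$.

Multiplication by $\gamma$ is the proximal step for the regularizer $\frac\lambda2\|w\|^2$. We assume $0<\eta L\le1$ and $\eta\lambda\le1$. The *effective horizon* is
$$N=\min\{n,\lfloor 1/(\eta\lambda)\rfloor\},$$
with $N=n$ if $\lambda=0$. Let $b^*(\epsilon,\delta)$ be the infimum of the scales $b$ for which Algorithm 1 is $(\epsilon,\delta)$-private. The letters $c,C$ denote positive constants that may change between occurrences.

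### 2.1 Related Work

**Uniform Stability.** Hardt et al. [10] derive the stability of SGD from non-expansiveness of its updates, and model dropout as an operator on gradients. Instability is known for nonsmooth losses [3], Nesterov acceleration [2] and rounded parameters [15]. Boudou et al. [5] study the additional expansion caused by non-affine aggregation of gradients.

Wang et al. [18] state an almost sure stability bound for randomized coordinate descent. Their analysis uses non-expansiveness of a coordinate step, which fails in general: for $(w_1-w_2)^2$, updating the second coordinate moves $(1,0)$ away from the fixed point $0$.

**Compressed Gradients.** Quantization and sparsification are mostly studied through convergence rates [1, 16]. The closest precedents for our third case are the counterexamples for sign descent in [12] and the exponential divergence of distributed top-1 descent in $\mathbb R^3$ in [4]. These concern particular operators. We obtain divergence for every admissible operator with any directional bias, triggered by a single record.

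**Heavy Tails.** Multiplicative noise can give SGD power-law tails [8, 11]. Our lower bound in the second case uses this idea, on data for which every step without the operator is non-expansive. We know of no earlier matching bounds for output perturbation under dropout or compression.

## 3 Privacy via Direction Preservation

Write $\mathbb R_+g$ for the set of nonnegative multiples of $g$.

**Definition 4 (Types).** An admissible operator has

- *type I* if $D(g)\in\mathbb R_+g$ almost surely for every $g$;
- *type II* if it does not have type I, but $m(g)\in\mathbb R_+g$ for every $g$;
- *type III* otherwise.

**Theorem 5.** *Let $d\ge3$, let $D$ be admissible and fix $\epsilon>0$. For all sufficiently large $N$,*
$$
b^*(\epsilon,\delta)=
\begin{cases}
\Theta(\eta G)&\text{for type I and }0\le\delta\le c,\\[2pt]
\Theta\big(\eta G\sqrt{N/\log N}\big)&\text{for type II and }0\le\delta\le N^{-C},\\[2pt]
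\Theta(\eta GN)&\text{for type III and }0\le\delta\le c.
\end{cases}
$$
*The constants depend only on $D$ (including $d$) and $\epsilon$, and for type II also on $\eta L$. For type III it suffices that $N\ge \frac{C}{\eta L}\log\frac2{\eta L}$.*

Thus type III has linear growth even with the usual choice $\eta L\approx1/\sqrt N$. The next result settles the scope of the stability claim in [19] among admissible operators.

**Corollary 6.** *In the setting of Theorem 5, suppose that $\|D(g)\|\le s\|g\|$ always. For type I, the algorithm returning $w_n$ is $2s\eta G^2$-stable. For types II and III, its best stability parameter is $\Theta(\eta G^2N)$.*

For type II, calibrating noise to worst-case sensitivity therefore overpays by a factor of order $\sqrt{N\log N}$.

**Remark 7.** For type II and $N^{-C}\le\delta\le c$, the cost is polynomial in $1/\delta$. There is $\alpha>0$ with
$$c\,\delta^{-\alpha}\le \frac{b^*(\epsilon,\delta)}{\eta G}\le \frac2{\epsilon\sqrt\delta}.$$

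## 4 The Direction-Privacy Trade-off

We now state the results behind Theorem 5. All proofs are in Appendix A.

### 4.1 Characterizing Noise via Separation

Call a pair $(R,\pi)$ *attainable* if there are neighbours $S,S'$ with
$$w_n(S)=0\ \text{ surely},\qquad \Pr\big[\|w_n(S')\|\ge\eta GR\big]\ge\pi .$$
Since one output is deterministic, no choice of coupling can remove this separation.

**Lemma 8.** *Suppose $(R,\pi)$ is attainable, $\pi>0$ and $\delta\le\pi/2$. Any independent noise $Z$ that makes $w_n+Z$ $(\epsilon,\delta)$-private satisfies $\Pr[\|Z\|\ge\eta GR/2]\ge\pi/(4e^\epsilon)$. In particular,*
$$b^*(\epsilon,\delta)\ge\frac{\eta GR}{4\log(2^{d+2}e^\epsilon/\pi)} .$$

### 4.2 Operators without Directional Bias

Under a type II operator, two coupled runs stay close in mean square, and their distance has Gaussian tails on the scale $\eta G\sqrt N$. The Gaussian tails alone would call for noise of that scale. Using both facts saves a factor of $\sqrt{\log N}$.

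**Lemma 9.** *For type II and $N\ge2$, the scale $b=40\eta G\sqrt{N/\log N}$ gives $(N^{-1/4},0)$-privacy. For $\delta>0$, the scale $b=2\eta G/(\epsilon\sqrt\delta)$ gives $(\epsilon,\delta)$-privacy.*

For the lower bound we use features almost perpendicular to the direction in which the runs are separated. At separation $r$, they pull the runs together by $O(1/r)$ per step, while the operator adds constant variance in that direction. The separation can then double with constant probability at every scale.

**Lemma 10.** *For type II, $d\ge3$ and large $N$, the following pairs are attainable, with constants depending only on $D$ and $\eta L$:*

1. $(cR,\,R^{-C})$ *for every* $2\le R\le\sqrt N$;
2. $(c\sqrt{N\log N},\,N^{-C})$;
3. $(cN,\,e^{-CN})$.

### 4.3 Operators with Directional Bias

A convex loss minimized at the origin has a gradient $g$ at $u$ satisfying $\langle g,u\rangle\ge0$. Ordinary gradient steps therefore cannot push directly outward. The next lemma shows that any directional bias, however small, removes this restriction entirely at some point $u$.

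**Lemma 11.** *For type III and $d\ge3$, there is a unit vector $u$ such that every vector in $\mathbb R^d$ is a nonnegative combination of vectors $m(g)$ with $\langle g,u\rangle>0$.*

We steer the perturbed run to the direction $u$ and then drive it outward. The other run stays at the origin.

**Lemma 12.** *For type III and $d\ge3$, the pair $(cN,c)$ is attainable whenever $N\ge\frac C{\eta L}\log\frac2{\eta L}$. The constants depend only on $D$.*

By Lemma 8, for $\delta\le c$ every additive noise distribution, Laplace or otherwise, must then have norm $\Omega(\eta GN)$ with constant probability.

## 5 Applications of the Trichotomy

| Operator | Type | Order of $b^*(\epsilon,0)/(\eta G)$ |
|---|---|---|
| Rescaling the gradient; skipping records at random | I | $1$ |
| Bernoulli dropout with keep rate $0<p<1$ | II | $\sqrt{N/\log N}$ |
| Keeping $k<d$ uniformly random coordinates | II | $\sqrt{N/\log N}$ |
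| Unbiased ternary quantization [17], divided by $\sqrt d$ | II | $\sqrt{N/\log N}$ |
| Keeping the $k<d$ largest coordinates, ties broken at random | III | $N$ |
| Scaled sign, $d^{-1}\lVert g\rVert_1\operatorname{sign}(g)$ | III | $N$ |
| Admissible s-dropout by dropping coordinates, $s<1$ | III | $N$ |

*Table 1: The Laplace scale required by common gradient operators, for $d\ge3$.*

**Dropping Coordinates with a Norm Guarantee.** The implementation suggested in [19] deletes coordinates in random order until the norm is at most $s\|g\|$. It must delete any dominant coordinate, and this creates a bias. For example, when $\theta>0$ is small, the gradients $(1,-\theta)$ and $(-\theta,1)$ each pull $(1,1)$ towards the origin. Only their small coordinates can survive, and these push it outward.

**Corollary 13.** *Every admissible operator that only sets coordinates to zero and satisfies $\|D(g)\|\le s\|g\|$ with $s<1$ has type III. The implementation in [19] is admissible for $1/\sqrt d\le s<1$.*

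**Ordinary Dropout.** For Bernoulli masks, the restriction to linear prediction can be removed.

**Corollary 14.** *For Bernoulli dropout, the type II conclusion of Theorem 5 also holds over all convex, $G$-Lipschitz, $L$-smooth losses on $\mathbb R^d$.*

**Remark 15.** The assumption $d\ge3$ is necessary. For $d=2$, keeping the larger coordinate has type III, but $b^*(\epsilon,0)=O(\eta G/\epsilon)$.

## 6 Conclusion

Among admissible operators, only those that rescale the gradient keep the noise bounded as training continues. Dropping coordinates independently costs a factor of order $\sqrt{N/\log N}$. Dropping them so as to guarantee a smaller norm costs a factor of order $N$.

Our results concern one pass in a fixed order, and we have not optimized the dependence on $d$. Secret shuffling, error feedback and operators that are not scale invariant are natural next cases.

## Broader Impact

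A system that masks or compresses gradients, but calibrates output noise as for plain SGD, may not provide its stated privacy. Our hard databases are adversarial and do not measure leakage on typical data. The results do not concern exact risk minimizers, or compression applied to gradients that have already been made private.

## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[2] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[3] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[4] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR, 2023.

[5] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.

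[6] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[7] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[8] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[9] J. Hájek, A. Rényi. Generalization of an inequality of Kolmogorov. Acta Math. Acad. Sci. Hungar., 1955.

[10] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[11] L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.

[12] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[13] R. Paley, A. Zygmund. A note on analytic functions in the unit circle. Proc. Cambridge Philos. Soc., 1932.

[14] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

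[15] J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.

[16] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[17] W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS, 2017.

[18] P. Wang, L. Wu, Y. Lei. Stability and generalization for randomized coordinate descent. IJCAI, 2021. arXiv:2108.07414.

[19] L. Watson, B. Rozemberczki, R. Sarkar. Stability enhanced privacy and applications in private stochastic gradient descent. arXiv:2006.14360, 2020.

[20] X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. SIGMOD, 2017.

## A Proofs

**Normalization.** Put $a=\eta L$. Divide $w$ and $b$ by $\eta G$, and replace $h(y)$ by $h(\eta Gy)/(\eta G^2)$. We may then assume $\eta=G=1$ and $L=a$, with $\gamma$ unchanged. By (A2), $D(tx)$ has the law of $tD(x)$ for all real $t$. So a run can be realized as
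$$w_t=\gamma\big(w_{t-1}-h_t'(\langle x_t,w_{t-1}\rangle)X_t\big),\qquad X_t\sim D(x_t)\text{ independent}.$$
We *couple* runs on neighbours by sharing $X_t$ at their common records, and write $\Delta_t$ for their difference. It is zero before the differing record and has norm at most 2 just after it. We will use
$$\sum_{j=1}^n\gamma^j\le2N,\qquad\gamma^N\ge1/e .$$

For lower bounds we may assume $\gamma=1$ and $n=N$. Indeed, given an instance for that case, replace $h_t(y)$ by $\gamma^{2(t-1)}h_t(\gamma^{-(t-1)}y)$. This is an allowed cost, and the regularized iterates equal $\gamma^t$ times the original ones. Prepend $n-N$ records with zero cost. When $\gamma=1$, we may also append such records.

**Proof (Lemma 8).** Let $q=\Pr[\|Z\|\ge R/2]$. Privacy for the event $\{\|z\|\ge R/2\}$ gives $\pi(1-q)\le e^\epsilon q+\delta$, so $q\ge\pi/(4e^\epsilon)$. For Laplace noise, $\|Z\|/b$ has the Gamma distribution with shape $d$. Hence $\mathbb Ee^{\|Z\|/(2b)}=2^d$ and $q\le2^de^{-R/(4b)}$. ∎

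**Proof (Lemma 9).** Consider a common record $(x,h)$ and two states $w,w'$. Write $\Delta=w-w'$, $m(x)=\kappa x$ with $\kappa\ge0$, and $\tau=h'(\langle x,w\rangle)-h'(\langle x,w'\rangle)$. Since $h'$ is nondecreasing and 1-Lipschitz, $\tau\langle x,\Delta\rangle\ge\tau^2$. By (A1), $\mathbb E\|X\|^2\le2\langle m(x),x\rangle\le2\kappa$. Therefore
$$\mathbb E\|\Delta-\tau X\|^2=\|\Delta\|^2-2\kappa\tau\langle x,\Delta\rangle+\tau^2\mathbb E\|X\|^2\le\|\Delta\|^2. \tag{1}$$
It follows that $\mathbb E\|\Delta_n\|^2\le4$, so $\Pr[\|\Delta_n\|>2/\sqrt\delta]\le\delta$. Shifting $Z$ by at most $\epsilon b$ changes its density by a factor of at most $e^\epsilon$. This proves the second claim.

*Exponential moments.* Let $V_t$ be either $\Delta_t$ or the difference of two independent runs on the same database. At a common record, $V_t=\gamma(U+\xi)$, where $U$ is determined by the past, $\xi$ has conditional mean zero, and $\|\xi\|\le4$. The vector $U$ does not depend on how the two updates are coupled, so (1) and Jensen's inequality give $\|U\|\le\|V_{t-1}\|$.

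Following Pinelis [14], take $F(v)=\cosh(\theta\|v\|)$ with $0<\theta\le1/4$. Its Hessian is at most $\theta^2F(v)I$, and $F(U+t\xi)\le e^{4\theta}F(U)$ for $0\le t\le1$. Taylor's theorem gives
$$\mathbb EF(U+\xi)\le(1+8e\theta^2)F(U)\le e^{22\theta^2}F(U).$$
Apply this backwards in time with parameters $\gamma\theta,\gamma^2\theta,\dots$, until reaching the start or the differing record. We obtain
$$\mathbb Ee^{\theta\|V_n\|}\le2\cosh(2\theta)\,e^{44\theta^2N}\le3e^{44\theta^2N}. \tag{2}$$

*The density ratio.* Let $w,w'$ be the coupled outputs on $S,S'$, and let $\tilde w$ be an independent copy of $w$. Fix $z$ and put
$$\rho=\frac{e^{-\|z-w\|/b}}{\mathbb Ee^{-\|z-w\|/b}} .$$
Then $\mathbb E\rho=1$. Jensen's inequality and the triangle inequality give $\rho\le\mathbb E[e^{\|w-\tilde w\|/b}\mid w]$. For $b\ge16$, (2) with $\theta=4/b$ bounds the fourth moments of both $\rho$ and $e^{\|\Delta_n\|/b}$ by $3e^{704N/b^2}$.

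Using $e^y\le1+ye^y$ and Hölder's inequality with exponents $4,4,2$, the ratio of the two output densities at $z$ is at most
$$\mathbb E\big[\rho e^{\|\Delta_n\|/b}\big]\le1+\frac1b\,\mathbb E\big[\rho e^{\|\Delta_n\|/b}\|\Delta_n\|\big]\le1+\frac4b\,e^{352N/b^2}.$$
For $b=40\sqrt{N/\log N}$, the right side is $1+\frac1{10}N^{-0.28}\sqrt{\log N}\le1+N^{-1/4}$. ∎

**Proof (Lemma 10).** Write $m(x)=\kappa(x)x$, where $0\le\kappa\le1$.

*Step 1: directions.* Since $D$ does not have type I and $\langle D(g),g\rangle\ge0$, there are orthogonal unit vectors $g,u_0$ with $\mathbb E\langle u_0,D(g)\rangle^2>0$. Take a unit vector $f$ orthogonal to both, and choose $o\in\mathcal O$ close to $(g+f)/4$. Let $u$ be the normalized projection of $u_0$ onto $\{g,o\}^\perp$. It is close to $u_0$, so
$$u\perp g,\qquad u\perp o,\qquad\langle g,o\rangle>0,\qquad\|o\|\le\tfrac12,\qquad\sigma^2:=\mathbb E\langle u,D(g)\rangle^2>0 .$$
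By (A3), $\kappa(x)\langle g,x\rangle\ge c$ for $x$ near $o$.

The first record has feature $g$. Its cost is $0$ in $S$ and $h(y)=-y$ in $S'$. All later records have the Huber cost with $h'(y)=\nu\psi(ay/\nu)$, where $\psi$ clips to $[-1,1]$ and $\nu\in(0,1]$ is a constant chosen in Step 4. The run on $S$ stays at zero. Measure the run on $S'$ in units of $\nu/a$. It starts from $(a/\nu)D(g)$, and a record with feature $x$ acts by
$$w\mapsto w-a\,\psi(\langle x,w\rangle)D(x).$$
We follow the coordinate $y=\langle u,w\rangle$.

*Step 2: one block.* Let $r\ge r_0$, where $r_0$ is a large constant. An *$r$-block* consists of the five features
$$x_1=g,\quad x_2=o+u/r,\quad x_3=g,\quad x_4=o-u/r,\quad x_5=g .$$
Let $w^0,\dots,w^5$ be the successive states, with $w^0$ fixed. Put $t_j=\psi(\langle x_j,w^{j-1}\rangle)$, so that $\|w^j-w^{j-1}\|\le|t_j|\le1$.

Let $Y$ be the change in $y$ over the block. The conditional drift of $y$ is zero at odd steps and at most $1/r$ in absolute value at even steps. Thus $|Y|\le5$ and $|\mathbb EY|\le2/r$. We claim that
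$$\mathbb EY^2\ge c\qquad\text{whenever }\langle u,w^0\rangle\ge r. \tag{3}$$

Under this hypothesis, $\langle x_2-x_4,w^0\rangle\ge2$, so $|\psi(\langle x_j,w^0\rangle)|=1$ for some $j\in\{2,4\}$. Since $\psi$ is 1-Lipschitz,
$$1\le|t_j|+\|w^{j-1}-w^0\|\le\sum_{i=1}^5|t_i|. \tag{4}$$
For each $j\in\{2,4\}$, the conditional mean of $\langle g,w^j-w^{j-1}\rangle$ has absolute value at least $c|t_j|$. The increment itself has absolute value at most 1, so
$$|\langle g,w^j-w^{j-1}\rangle|\le|\psi(\langle g,w^j\rangle)|+|\psi(\langle g,w^{j-1}\rangle)|\le|t_{j+1}|+2|t_{j-1}| .$$
Taking expectations and using (4) gives $\mathbb E(|t_1|+|t_3|+|t_5|)\ge c$. The martingale part of $Y$ therefore has variance at least $a^2\sigma^2\,\mathbb E(t_1^2+t_3^2+t_5^2)\ge c$. It differs from $Y$ by at most $2/r$, which proves (3).

On $[-10,10]$ we have $1+z+cz^2\le e^z\le1+z+Cz^2$. Hence there is a constant $A\ge1$ such that, for $A/r\le\theta\le1$,
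$$\mathbb Ee^{2\theta Y}\le e^{C\theta^2}\ \text{ always},\qquad\mathbb Ee^{\theta Y}\ge e^{c\theta^2}\ \text{ if }\langle u,w^0\rangle\ge r. \tag{5}$$
Increase $r_0$ so that $r_0\ge A$.

*Step 3: many blocks.* Start from a state with $y=y_0\ge2r$, and let $y_T$ be the value after $T$ consecutive $r$-blocks. Put $\Psi(y)=(e^{\theta y}-e^{\theta r})_+$. Each block multiplies the expectation of $\Psi$ by at least $e^{c\theta^2}$. This follows from (5) when $y\ge r$, and is trivial when $y<r$. Thus
$$\mathbb E\Psi(y_T)\ge\tfrac12e^{\theta y_0+c\theta^2T},\qquad\mathbb E\Psi(y_T)^2\le e^{2\theta y_0+C\theta^2T}.$$
The Paley–Zygmund inequality [13] states that $\Pr[W\ge\frac12\mathbb EW]\ge(\mathbb EW)^2/(4\mathbb EW^2)$ for $W\ge0$. Once $\theta^2T$ exceeds a suitable constant, it gives
$$\Pr[y_T\ge y_0+c\theta T]\ge e^{-C\theta^2T}. \tag{6}$$
This bound is uniform over the starting state, and its constants do not depend on $\nu$.

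*Step 4: the databases.* The variable $\langle u,D(g)\rangle$ has mean zero and positive variance. Fix $\nu$ so small that the first record gives $y\ge2r_0$ with positive probability. Then (6) with $r=r_0$, $\theta=1$ and $T=\lfloor N/10\rfloor$ proves part 3.

With $\theta=A/r$ and $T=\lceil Cr^2\rceil$, (6) takes $y\ge2r$ to $y\ge4r$ with probability bounded below by a constant. Apply this for $r=r_0,2r_0,4r_0,\dots$, stopping when $r$ exceeds a small constant multiple of $R$. There are $O(\log R)$ stages. For $R\le\sqrt N$ they use at most $N/4$ records. This proves part 1.

Finally, carry out these stages with $R=\sqrt N$. With probability at least $N^{-C}$ they reach $y\ge2r$ for a fixed $r\ge c\sqrt N$. Apply (6) once more with $\theta=\sqrt{(\log N)/N}$ and $T=\lfloor N/10\rfloor$. The condition $\theta\ge A/r$ holds for large $N$, and part 2 follows. ∎

**Proof (Lemma 11).** For $u\ne0$ define the convex cone
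$$K(u)=\{v:\ \langle v,m(g)\rangle\langle u,g\rangle\ge0\text{ for all }g\}.$$
Since $m$ is odd, this is the dual of the cone generated by $\{m(g):\langle g,u\rangle>0\}$. A convex cone in $\mathbb R^d$ with trivial dual is the whole space. It therefore suffices to assume that $K(u)\neq\{0\}$ for every $u$, and to deduce that $m(g)\in\mathbb R_+g$ for every $g$.

*Step 1: symmetry.* Every admissible operator satisfies
$$v\in K(u)\setminus\{0\}\ \Longrightarrow\ \langle v,u\rangle>0. \tag{7}$$
To see this, choose $g\in\mathcal O$ with $\langle u,\sigma g\rangle\ne0$ for all signed permutations $\sigma$. The average of $\langle v,\sigma m(g)\rangle\langle u,\sigma g\rangle$ over $\sigma$ equals $\langle v,u\rangle\langle m(g),g\rangle/d$. Every term is nonnegative. Some term is positive, because the vectors $\sigma m(g)$ span $\mathbb R^d$. This proves (7).

Average a nonzero $v\in K(u)$ over the signed permutations that fix $u$. By (7), the result is a nonzero element of $K(u)$. It is supported on the support of $u$. If the nonzero entries of $u$ are $\pm1$, it is a positive multiple of $u$. Writing $m_i=m(g)_i$, we obtain for all $g$
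$$g_im_i\ge0,\qquad(g_i-g_j)(m_i-m_j)\ge0,\qquad(g_1-g_2-g_3)(m_1-m_2-m_3)\ge0. \tag{8}$$

Call $g$ *standard* if $g\in\mathcal O$, all its coordinates are positive, and $g_1$ is strictly the largest. By (8) and (A3), a standard $g$ has all $m_i\ge0$ and $m_1>0$. Since $\mathcal O$ is dense, each system of strict inequalities used below has a standard solution.

*Step 2: ratios of coordinates.* For $t\in(0,1)$, choose $\alpha e_2-\beta e_1\in K(e_2-te_1)$ with $\alpha+\beta t>0$, where the $e_i$ are the coordinate vectors. Test it on a standard $g$ with $g_2>tg_1$, and on the same vector with its first coordinate negated. This gives $\alpha m_2\ge|\beta|m_1$. If $\alpha\le0$, then $\beta=0$, contradicting $\alpha+\beta t>0$. So $\alpha>0$. A standard $g$ with $g_2<tg_1$ then shows that $\beta\ge0$.

Put $f(t)=\beta/\alpha$. By symmetry,
$$(g_i-tg_j)\big(m_i-f(t)m_j\big)\ge0\qquad\text{for all }g\text{ and }i\ne j. \tag{9}$$

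*Step 3: $f$ is the identity.* All arguments of $f$ below lie in $(0,1)$. If $t<1/2$, take a standard $g$ with $g_2,g_3>tg_1$ and $g_2+g_3<g_1$. By (8) and (9), $2f(t)m_1\le m_2+m_3\le m_1$. Reversing the inequalities treats $t>1/2$. Hence
$$f(t)\le\tfrac12\ \text{ for }t<\tfrac12,\qquad f(t)\ge\tfrac12\ \text{ for }t>\tfrac12 .$$

If $tt'<t''$, take a standard $g$ with $g_2>tg_1$ and $t'g_2<g_3<t''g_1$. Then (9) gives $f(t)f(t')\le f(t'')$. In the same way, $tt'>t''$ gives $f(t)f(t')\ge f(t'')$. By induction, for $k\ge2$,
$$t^k<z\ \Rightarrow\ f(t)^k\le f(z),\qquad t^k>z\ \Rightarrow\ f(t)^k\ge f(z).$$

Suppose $t<2^{-j/k}$ for integers $j,k\ge2$. Choose $q<1/2$ and $z$ with $t^k<z<q^j$. Then
$$f(t)^k\le f(z)\le f(q)^j\le2^{-j}.$$
The numbers $2^{-j/k}$ are dense in $(0,1)$, so $f(t)\le t$. The reversed argument gives $f(t)\ge t$.

*Step 4: conclusion.* By (9), symmetry and continuity in $u$, we have $\langle u,g\rangle\langle u,m(g)\rangle\ge0$ for every $u$ with at most two nonzero entries. Fix $g\ne0$ and an index $i$ with $g_i\neq0$. For each $j\ne i$, the inequality forces $(m_i,m_j)$ to be a nonnegative multiple of $(g_i,g_j)$. The multiple is $m_i/g_i$ for every $j$. Thus $m(g)\in\mathbb R_+g$. ∎

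**Proof (Lemma 12).** *Step 1: steering.* A *move* takes $w$ to $w-t\,m(g)$, where $t\ge0$, $\|g\|=1$, and $\langle g,\cdot\rangle$ is positive on the closed segment traversed. We claim that finitely many moves take any nonzero vector to a positive multiple of any other.

Fix a unit vector $z$. The vectors $-m(g)$ with $\langle g,z\rangle>0$, together with $\pm z$, positively span $\mathbb R^d$. Otherwise $K(z)$ would contain a nonzero vector orthogonal to $z$, contrary to (7). So for some unit vectors $g_1,\dots,g_k$ with $\langle g_l,z\rangle>0$, the convex hull of $-m(g_1),\dots,-m(g_k),\pm z$ contains a ball about zero. A ball of half the radius remains when $z$ is slightly perturbed. Thus, for unit vectors $z',z''$ near $z$,
$$z''-z'=-\sum_lt_l\,m(g_l)+qz'',\qquad t_l\ge0,\qquad\sum_lt_l+|q|\le C\|z''-z'\|.$$
The corresponding steps stay near $z$, so they are moves, and they take $z'$ to $(1-q)z''$. Moves can be rescaled. Mutual reachability of directions is therefore an equivalence relation with open classes. The sphere is connected, which proves the claim.

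*Step 2: a mean path.* Choose a unit vector $g_0$ with $m(g_0)\ne0$, and a nonzero point $v$ in the support of $D(g_0)$. Let $u$ be given by Lemma 11. Fix moves from $v$ to $\rho u$, where $\rho>0$. Also fix unit vectors $g_1,\dots,g_k$, a probability vector $(\pi_l)$ and $\mu>0$ with
$$\langle g_l,u\rangle>0,\qquad-\sum_l\pi_l\,m(g_l)=\mu u .$$
These choices depend only on $D$.

For a small constant $\nu>0$, define weights $\tau_j$ by
$$s_0=1,\qquad\tau_j=\min\{1,\nu as_{j-1}\},\qquad s_j=s_{j-1}+\tau_j .$$
We choose unit features $x_j$ in two phases, and put $p_j=v-\sum_{i\le j}\tau_i\,m(x_i)$.

In the first phase we follow the fixed moves. We repeat the feature of each move until the weights spent on it reach that move's parameter $t$. Here $s_j=O(1)$, so $p_j$ stays within $O(\nu)$ of the polygonal path. Let $s_*$ be the value of $s_j$ when the phase ends.

In the second phase we use, at each step, the $g_l$ whose total weight in this phase is furthest below its share $\pi_l$. The weights $\tau_j$ are nondecreasing, so no total exceeds its share by more than $\tau_j$. Every total is therefore within $k\tau_j$ of its share, and
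$$p_j=\big(\rho+\mu(s_j-s_*)\big)u+O(\nu s_j).$$
Combining the two phases, there is $\kappa>0$, depending only on $D$, such that for all sufficiently small $\nu$,
$$\langle x_{j+1},p_j\rangle\ge\kappa s_j\qquad\text{for every }j\ge0. \tag{10}$$

*Step 3: the databases.* The first record has feature $g_0$, with cost $0$ in $S$ and $h(y)=-y$ in $S'$. It is followed by the records $(x_j,h_j)$ for $1\le j<N$, where $h_j'(y)$ is $ay$ clipped to $[-\tau_j,\tau_j]$. The run on $S$ stays at zero.

Let $X_0\sim D(g_0)$ and $X_j\sim D(x_j)$ be the variables driving the run on $S'$. Define
$$W_j=X_0-\sum_{i=1}^j\tau_iX_i=p_j+(X_0-v)-M_j,\qquad M_j=\sum_{i=1}^j\tau_i\big(X_i-m(x_i)\big).$$

The Hájek–Rényi inequality [9] states that, for independent centred real variables $\xi_i$ and nondecreasing $s_j>0$,
$$\Pr\Big[\max_j\frac{|\xi_1+\dots+\xi_j|}{s_j}\ge t\Big]\le\frac1{t^2}\sum_j\frac{\mathbb E\xi_j^2}{s_j^2}.$$
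There are $O\big(\frac1{\nu a}\log\frac1{\nu a}\big)$ indices with $\tau_j<1$, and each has $\tau_j/s_j\le\nu a$. After them, $s_j$ is at least $1/(\nu a)$ and increases by one per step. Hence $\sum_j\tau_j^2/s_j^2=O(\nu\log(1/\nu))$, uniformly in $a\le1$. Applying the inequality to each coordinate, we can fix $\nu\le\kappa/2$ so that, with probability at least $1/2$,
$$\|M_j\|\le\kappa s_j/4\quad\text{for all }j.$$
Independently, $\|X_0-v\|\le\kappa/4$ with a positive probability that depends only on $D$.

On these two events, (10) gives
$$\langle x_{j+1},W_j\rangle\ge\kappa s_j/2\ge\tau_{j+1}/a .$$
By induction, every derivative in the run on $S'$ takes its clipped value $\tau_j$, and the run equals $W_j$. Its final norm is at least $\kappa s_{N-1}/2$. Finally, $s_{N-1}\ge N/2$ when $N\ge\frac Ca\log\frac2a$. ∎

**Proof (Theorem 5).** For type I, $X=\xi x$ with $0\le\xi\le1$. In the notation of (1),
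$$\|\Delta-\tau\xi x\|^2\le\|\Delta\|^2-2\xi\tau^2+\xi^2\tau^2\le\|\Delta\|^2 .$$
So $\|\Delta_n\|\le2$ surely, and $b=2/\epsilon$ suffices. A single record with linear cost shows that $(c,c)$ is attainable, and Lemma 8 gives the lower bound.

For type II, Lemma 9 gives the upper bound. Lemma 8 with part 2 of Lemma 10 gives $b^*\ge c\sqrt{N\log N}/\log N$.

For type III, every run has $\|w_n\|\le2N$, so $b=4N/\epsilon$ suffices. Lemmas 8 and 12 give the lower bound. ∎

**Proof (Corollary 6).** For type I, the differing record creates a distance of at most $2s$, which never increases. For types II and III, the upper bound follows from $\|w_n\|\le2N$. By part 3 of Lemma 10 and by Lemma 12, there are neighbours and a unit vector $x$ with $w_n(S)=0$ and $\Pr[\langle x,w_n(S')\rangle\ge cN]>0$. The record with feature $x$ and cost $h(y)=y$ gives the lower bound. ∎

**Proof (Remark 7).** The upper bound is in Lemma 9. For the lower bound, use part 1 of Lemma 10 with $R=\delta^{-2\alpha}$. For small enough $\alpha$ and $c$, we have $2\le R\le\sqrt N$ and $R^{-C}\ge2\delta$. Lemma 8 gives $b^*\ge cR/\log R\ge c\delta^{-\alpha}$. ∎

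**Proof (Corollary 13).** Choose $g\in\mathcal O$ with $g_1>s\|g\|$. Its first coordinate is always dropped, so $m(g)_1=0$. Since $m(g)\ne0$, the operator has type III.

The implementation in [19] satisfies (A1) and (A2) by construction. Let $\mathcal O$ consist of the vectors with no zero coordinate and no subvector of norm exactly $s\|g\|$. This set is open and dense, and the probability of keeping each coordinate is locally constant on it. The smallest coordinate has magnitude at most $\|g\|/\sqrt d\le s\|g\|$, so it survives whenever it is last in the deletion order. Hence (A3) holds. ∎

**Proof (Corollary 14).** Only the upper bound needs proof. Couple the runs by sharing their masks. If $v$ is the difference of their gradients on a common loss, convexity and smoothness give $\langle v,\Delta\rangle\ge\|v\|^2$. Therefore
$$\mathbb E\|\Delta-Dv\|^2=\|\Delta\|^2-2p\langle v,\Delta\rangle+p\|v\|^2\le\|\Delta\|^2 .$$
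This replaces (1), and the rest of the proof of Lemma 9 is unchanged. ∎

**Proof (Remark 15).** Suppose the first coordinate of a common feature $x$ is kept, so that $|x_1|\ge|x_2|$. Write $\tau=q\langle x,\Delta\rangle$ with $q\in[0,1]$. Before multiplication by $\gamma$, the second coordinate of $\Delta$ is unchanged and the first becomes $(1-qx_1^2)\Delta_1-qx_1x_2\Delta_2$. This has absolute value at most $\|\Delta\|_\infty$. So $\|\Delta\|_\infty$ never increases at a common record, and the final Euclidean distance is at most $2\sqrt2$. ∎
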